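# A Short Proof of the Warm-Start Lower Bound for Model Predictive Control of Hybrid Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid Model Predictive Control (MPC) scheme based on branch and bound can save work by carrying the bounds on its subproblems from one sampling time to the next. For mixed logical dynamical systems with convex quadratic cost, Marcucci and Tedrake showed that any dual-feasible point of a subproblem gives an explicit lower bound for its successor, whatever the model error. Their proof constructs multipliers for the successor, verifies their feasibility, and rearranges the difference of two dual objectives.

This paper proves the same theorem without these three steps. The constraints of the old dual problem say that a certain affine function of the trajectory is constant. At the origin, this function equals the old bound. Along the transition that actually occurred, continued by any new plan, its first stage displays the four correction terms of the theorem, and the rest is at most the cost of the plan. No duality theorem is invoked.

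## I. Introduction

Model Predictive Control (MPC) of a hybrid linear system with quadratic cost calls for a Mixed-Integer Quadratic Program (MIQP) at every sampling time [1]. Branch and Bound (B&B) handles this program by dividing the binary assignments into intervals and bounding the cost in each interval through a convex Quadratic Program (QP). One step later, the time window has moved and the state may differ from its prediction, so the bounds have to be corrected before they can be used again.

The correction was found by Marcucci and Tedrake [2, Theorem 1], and it is the central result behind their warm-start algorithm. It consists of four terms: the stage cost just paid, a quadratic mismatch, a weighted sum of slacks, and a term linear in the model error. In [2] these terms emerge at the end of an algebraic derivation. Here we show that they can be read off a single formula.

### A. Related Works

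Reusing the dual solutions of a B&B tree after a change in the data goes back at least to Schrage and Wolsey [3]. See [4] for a recent treatment of mixed-integer linear programs. In hybrid MPC, shifted binary solutions and shifted tree paths are used in [5] and [6], and shifted Benders feasibility cuts in [7]. For constrained linear systems, shifted multipliers initialize the solver of [8].

The closest work is [2] itself, which contains the only earlier proof of the theorem that we know. That proof has three parts:

1. The dual QP is derived by introducing auxiliary variables and minimizing a Lagrangian, which establishes weak duality [2, Appendix B].
2. The old multipliers are shifted, padded with zeros, and checked against the constraints of the new dual [2, Lemma 1].
3. The difference of the two dual objectives is split into three groups. These are transformed using the dynamics and two dual constraints, then recombined by completing squares [2, Appendix C].

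Our ingredients are classical. Replacing a convex cost by a tangent, whose slope is then cancelled by the multipliers, is the usual route to weak duality, as in Dorn [9] and Wolfe [10]. In optimal control it corresponds to Krotov's method [11] with linear bounding functions. Placing the applied input in front of a new plan is the standard dynamic-programming argument. It is used in [2, Lemma 2] to compare the optimal values of two MIQPs under a perfect model.

### B. Contribution

We prove [2, Theorem 1] at full strength. The weights may be singular, the multipliers suboptimal, either subproblem infeasible, and the model error arbitrary. The bound is that of Marcucci and Tedrake, and our contribution is the proof.

The observation is that the identity behind weak duality for the *old* subproblem also holds at points that violate its constraints. At one such point it gives the theorem directly. The only computation is to read the coefficients of an affine function, which is already necessary in part 1 above. Parts 2 and 3 disappear.

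The by-products of the original argument are retained. In particular, feasibility of the shifted multipliers becomes a consequence of the proof.

### C. Article Organization

Section II states the problems, and Section III contains the theorem and its complete proof. The remaining sections recover related results of [2] from the same identity. Section IV treats the shifted multipliers, Section V the case of a perfect model, and Section VI terminal penalties and constraints. Section VII concludes, and the Appendix gives two extensions.

### D. Notation

We write $|x|$ for the Euclidean norm and $A'$ for the transpose. Vector inequalities hold entrywise, empty sums are zero, and an infeasible minimization has value $\infty$.

Predicted states $y_t$ and inputs $w_t$ are indexed by absolute time. Thus $x_{t|\tau}$ and $u_{t|\tau}$ of [2] are our $y_{\tau+t}$ and $w_{\tau+t}$. On multipliers and binary bounds, the subscript $t|0$ of [2] is shortened to $t$.

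## II. Hybrid MPC and Its Subproblems

### A. The Primal Subproblems

Consider the mixed logical dynamical system

$$
x_{\tau+1}=Ax_\tau+Bu_\tau+e_\tau,\qquad (x_\tau,u_\tau)\in\mathcal D:=\{(x,u)\mid Fx+Gu\le h\}, \tag{1}
$$

where $e_\tau$ is the model error. The matrix $V$ extracts the $m_u$ binary inputs, $v_\tau:=Vu_\tau$. Fix a horizon $T\ge1$ and weight matrices $Q$ and $R$ of any rank. A B&B subproblem at time $\tau$ is the QP

$$
\begin{aligned}
\min\ &\sum_{t=\tau}^{\tau+T}|Qy_t|^2+\sum_{t=\tau}^{\tau+T-1}|Rw_t|^2\\
\text{s.t. }\ &y_\tau=x_\tau,\qquad y_{t+1}=Ay_t+Bw_t,\\
&Fy_t+Gw_t\le h,\qquad \underline v_t\le Vw_t\le\bar v_t,
\end{aligned} \tag{2}
$$

with constraints imposed for $t=\tau,\dots,\tau+T-1$. The bounds $\underline v_t,\bar v_t\in\{0,1\}^{m_u}$ define an interval $\mathcal V_\tau\subset\mathbb R^{Tm_u}$. We call this QP $\mathbf P_\tau(\mathcal V_\tau)$ and its optimal value $\theta_\tau(\mathcal V_\tau)$. The MIQP $\mathbf P_\tau$ has the condition $Vw_t\in\{0,1\}^{m_u}$ in place of the bounds.

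It suffices to consider the times $\tau=0$ and $\tau=1$. The *successor* $\mathcal V_1$ of an interval $\mathcal V_0$ has the same bounds for $t=1,\dots,T-1$, and the trivial bounds $\underline v_T:=0$ and $\bar v_T:=(1,\dots,1)$. The algorithm of [2] keeps the successors of the intervals that are compatible with the applied input:

$$
\underline v_0\le v_0\le\bar v_0. \tag{3}
$$

### B. The Dual Subproblem

The hypothesis of the theorem refers to the following problem $\mathbf D_0(\mathcal V_0)$ [2, Equation (6)]. Its variables are the multipliers $\{\lambda_t,\rho_t\}_{t=0}^T$ and $\{\mu_t,\underline\nu_t,\bar\nu_t,\sigma_t\}_{t=0}^{T-1}$. It maximizes

$$
-x_0'\lambda_0-\sum_{t=0}^T|\rho_t/2|^2-\sum_{t=0}^{T-1}\big(|\sigma_t/2|^2+h'\mu_t+\bar v_t'\bar\nu_t-\underline v_t'\underline\nu_t\big) \tag{4}
$$

subject to $(\mu_t,\underline\nu_t,\bar\nu_t)\ge0$ and

$$
\begin{aligned}
Q'\rho_t+\lambda_t-A'\lambda_{t+1}+F'\mu_t&=0,\\
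Q'\rho_T+\lambda_T&=0,\\
R'\sigma_t-B'\lambda_{t+1}+G'\mu_t+V'(\bar\nu_t-\underline\nu_t)&=0,
\end{aligned} \tag{5}
$$

for $t=0,\dots,T-1$. We take this as a definition, and assume no relation between it and (2).

## III. Propagation of the Lower Bounds

**Theorem 1** (Marcucci and Tedrake [2, Theorem 1]). *Take any feasible point of $\mathbf D_0(\mathcal V_0)$, and call its cost $\underline\theta_0(\mathcal V_0)$. Let $x_1=Ax_0+Bu_0+e_0$ and $v_0=Vu_0$, let $\mathcal V_1$ be the successor of $\mathcal V_0$, and set*

$$
\begin{aligned}
\pi_1&:=-|Qx_0|^2-|Ru_0|^2,\\
\pi_2&:=|\rho_0/2-Qx_0|^2+|\sigma_0/2-Ru_0|^2,\\
\pi_3&:=(h-Fx_0-Gu_0)'\mu_0+(v_0-\underline v_0)'\underline\nu_0+(\bar v_0-v_0)'\bar\nu_0,\\
\pi_4&:=-e_0'\lambda_1.
\end{aligned}
$$

*Then*

$$
\theta_1(\mathcal V_1)\ \ge\ \underline\theta_1(\mathcal V_1):=\underline\theta_0(\mathcal V_0)+\sum_{i=1}^4\pi_i .
$$

*Proof.* Denote the tangents to the costs and the weighted slacks by

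$$
\begin{aligned}
a_t&:=|Qy_t|^2-|\rho_t/2-Qy_t|^2=\rho_t'Qy_t-|\rho_t/2|^2,\\
b_t&:=|Rw_t|^2-|\sigma_t/2-Rw_t|^2=\sigma_t'Rw_t-|\sigma_t/2|^2,\\
s_t&:=(h-Fy_t-Gw_t)'\mu_t+(Vw_t-\underline v_t)'\underline\nu_t+(\bar v_t-Vw_t)'\bar\nu_t .
\end{aligned}
$$

Consider the following affine function of the unconstrained variables $y_0,\dots,y_T,w_0,\dots,w_{T-1}$:

$$
L:=\sum_{t=0}^Ta_t+\sum_{t=0}^{T-1}(b_t-s_t)+\lambda_0'(y_0-x_0)+\sum_{t=0}^{T-1}\lambda_{t+1}'(y_{t+1}-Ay_t-Bw_t). \tag{6}
$$

The coefficients of $y_t$ (for $t<T$), $y_T$, and $w_t$ are the three left-hand sides of (5), and the constant term is (4). Hence $L=\underline\theta_0(\mathcal V_0)$ everywhere.

If $\mathbf P_1(\mathcal V_1)$ is infeasible there is nothing to prove. Otherwise, evaluate $L$ with $(y_0,w_0)=(x_0,u_0)$ and the other variables taken from any feasible point of $\mathbf P_1(\mathcal V_1)$. By definition, $a_0+b_0=-\pi_1-\pi_2$ and $s_0=\pi_3$. Every term containing a $\lambda$ vanishes, except $\lambda_1'(x_1-Ax_0-Bu_0)=-\pi_4$. Therefore

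$$
\underline\theta_0(\mathcal V_0)+\sum_{i=1}^4\pi_i=\sum_{t=1}^Ta_t+\sum_{t=1}^{T-1}(b_t-s_t). \tag{7}
$$

On the right we have $a_t\le|Qy_t|^2$, $b_t\le|Rw_t|^2$, and $s_t\ge0$. So (7) is at most the cost of the chosen feasible point, which was arbitrary. ∎

The function $L$ is the Lagrangian of [2, Appendix B] with its auxiliary variables fixed at $\rho_t/2$ and $\sigma_t/2$. The point at which we evaluated it need not be feasible for $\mathbf P_0(\mathcal V_0)$, since it misses the first dynamics constraint by $e_0$. Each correction term is one piece of the first stage of $L$:

- $\pi_1$ removes the cost of the stage that has left the window.
- $\pi_2$ is the height of that cost above its tangent, so $\pi_2\ge0$.
- $\pi_3$ is the weighted slack of that stage. It is nonnegative when $(x_0,u_0)\in\mathcal D$ and (3) holds. The theorem itself needs neither condition.
- $\pi_4$ is the price of the violated dynamics constraint.

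Identity (7) also says exactly what the bound loses. The cost of a feasible point of $\mathbf P_1(\mathcal V_1)$ exceeds $\underline\theta_1(\mathcal V_1)$ by

$$
\sum_{t=1}^T|\rho_t/2-Qy_t|^2+\sum_{t=1}^{T-1}\big(|\sigma_t/2-Rw_t|^2+s_t\big)+|Rw_T|^2+|Qy_{T+1}|^2 .
$$

Following [2], a feasible point of a dual subproblem is a *certificate of infeasibility* if its cost is positive and all its $\rho_t$ and $\sigma_t$ are zero. The infeasibility test of [2, Corollary 1] is now immediate.

**Corollary 1.** *Suppose that the multipliers in Theorem 1 are a certificate of infeasibility. Then $\mathbf P_1(\mathcal V_1)$ is infeasible whenever*

$$
\lambda_1'e_0<\underline\theta_0(\mathcal V_0)+\pi_3. \tag{8}
$$

*If $(x_0,u_0)\in\mathcal D$ and (3) holds, then $e_0=0$ satisfies (8).*

*Proof.* Here $a_t=b_t=0$ and $\pi_1+\pi_2=0$. At a feasible point, (7) would give $\underline\theta_0(\mathcal V_0)+\pi_3+\pi_4\le0$, contrary to (8). The last claim follows from $\underline\theta_0(\mathcal V_0)>0$ and $\pi_3\ge0$. ∎

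## IV. Propagation of the Multipliers

The proof above does not mention the new dual problem $\mathbf D_1(\mathcal V_1)$, which is (4)–(5) with every time index increased by one. A solver still benefits from a feasible point of this problem, either as an initial guess or as the input to the next propagation. We therefore recover [2, Lemma 1], together with the dual cost computed in [2, Appendix C].

**Proposition 1.** *In the setting of Theorem 1, discard the multipliers of index $0$, keep the others, and set $\lambda_{T+1},\rho_{T+1},\mu_T,\underline\nu_T,\bar\nu_T,\sigma_T$ to zero. The result is feasible for $\mathbf D_1(\mathcal V_1)$ and has cost $\underline\theta_1(\mathcal V_1)$.*

*Proof.* Let $L_1$ be the function (6) for these multipliers, with every time index increased by one. The terms $a_{T+1}$, $b_T$, $s_T$, and the one containing $\lambda_{T+1}$ are identically zero.

In $L$, fix $(y_0,w_0)=(x_0,u_0)$ and leave the other variables free. Since $\lambda_1'(y_1-Ax_0-Bu_0)=\lambda_1'(y_1-x_1)-\pi_4$, we have $L=L_1-\sum_{i=1}^4\pi_i$. So $L_1$ is the constant $\underline\theta_1(\mathcal V_1)$. Its coefficients vanish, which gives the equality constraints of $\mathbf D_1(\mathcal V_1)$, and its constant term is the dual cost. The sign constraints are inherited. ∎

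In particular, in the setting of Corollary 1 and under (8), the new multipliers are again a certificate of infeasibility.

## V. Analysis for a Perfect Model

Theorems 2 and 3 of [2] let the horizon tend to infinity, so that the previous solution can be continued at no cost. We take this continuation as a hypothesis and obtain their conclusions at a finite horizon.

Suppose that B&B has solved $\mathbf P_0$ with tolerance $\varepsilon\ge0$. By this we mean that we have a feasible point $(y^*,w^*)$ of cost $\theta_0^*$, and intervals $\mathcal V_0$ covering $\{0,1\}^{Tm_u}$, each with feasible multipliers of cost $\underline\theta_0(\mathcal V_0)\ge\theta_0^*-\varepsilon$. A certificate of infeasibility meets this requirement after scaling.

**Corollary 2.** *In this setting, let $u_0=w_0^*$ and $e_0=0$. Assume that some $w_T^*$ satisfies*

$$
Vw_T^*\in\{0,1\}^{m_u},\qquad (y_T^*,w_T^*)\in\mathcal D,\qquad Rw_T^*=0,\qquad Q(Ay_T^*+Bw_T^*)=0 .
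$$

*Then the inputs $w_1^*,\dots,w_T^*$ are feasible and $\varepsilon$-optimal for $\mathbf P_1$, with cost $\theta_1^*:=\theta_0^*+\pi_1$. Moreover, $\underline\theta_1(\mathcal V_1)\ge\theta_1^*-\varepsilon$ for the successor of every interval in the cover that satisfies (3).*

*Proof.* Feasibility and the cost follow from the assumptions on $e_0$ and $w_T^*$. For an interval satisfying (3) we have $\pi_2,\pi_3\ge0$ and $\pi_4=0$, so $\underline\theta_1(\mathcal V_1)\ge\theta_0^*-\varepsilon+\pi_1$.

Any binary sequence $(v_1,\dots,v_T)$ lies in the successor of an interval containing $(v_0,v_1,\dots,v_{T-1})$, and that interval satisfies (3). By Theorem 1, no feasible point of $\mathbf P_1$ costs less than $\theta_1^*-\varepsilon$. ∎

## VI. Terminal Penalties and Constraints

Terminal ingredients are modeled in [2, Section VIII] by letting $Q,R,F,G,h$ depend on the position within the window. Stage $t$ then uses $Q_t,R_t,F_t,G_t,h_t$ in $\mathbf P_0(\mathcal V_0)$ and $\mathbf D_0(\mathcal V_0)$, but the data of index $t-1$ in $\mathbf P_1(\mathcal V_1)$. Accordingly, we define $a_t,b_t,s_t$ with the data of index $t$, and $\pi_1,\pi_2,\pi_3$ with those of index $0$.

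**Proposition 2.** *In this setting, take multipliers, $x_1$, and $\mathcal V_1$ as in Theorem 1. Suppose that vectors $\tilde\rho_t$ ($1\le t\le T$) and $\tilde\sigma_t,\tilde\mu_t$ ($1\le t\le T-1$) satisfy*

$$
Q_{t-1}'\tilde\rho_t=Q_t'\rho_t,\qquad R_{t-1}'\tilde\sigma_t=R_t'\sigma_t,\qquad [F_{t-1}\ G_{t-1}]'\tilde\mu_t=[F_t\ G_t]'\mu_t,\qquad\tilde\mu_t\ge0. \tag{9}
$$

*Then $\theta_1(\mathcal V_1)\ge\underline\theta_0(\mathcal V_0)+\sum_{i=1}^7\pi_i$, where*

$$
\pi_5:=\frac14\sum_{t=1}^T\big(|\rho_t|^2-|\tilde\rho_t|^2\big),\qquad
\pi_6:=\frac14\sum_{t=1}^{T-1}\big(|\sigma_t|^2-|\tilde\sigma_t|^2\big),\qquad
\pi_7:=\sum_{t=1}^{T-1}\big(h_t'\mu_t-h_{t-1}'\tilde\mu_t\big).
$$

*Proof.* Of the constraints of $\mathbf P_1(\mathcal V_1)$, the derivation of (7) used only the initial condition and the dynamics. Hence (7) still holds at every feasible point.

Define $\tilde a_t,\tilde b_t,\tilde s_t$ like $a_t,b_t,s_t$, using $Q_{t-1},R_{t-1},F_{t-1},G_{t-1},h_{t-1}$ and $\tilde\rho_t,\tilde\sigma_t,\tilde\mu_t$. The binary bounds and their multipliers stay the same. By (9), only the constant terms of these affine functions change. Adding $\pi_5+\pi_6+\pi_7$ to (7) therefore gives

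$$
\underline\theta_0(\mathcal V_0)+\sum_{i=1}^7\pi_i=\sum_{t=1}^T\tilde a_t+\sum_{t=1}^{T-1}(\tilde b_t-\tilde s_t).
$$

The claim follows from $\tilde a_t\le|Q_{t-1}y_t|^2$, $\tilde b_t\le|R_{t-1}w_t|^2$, and $\tilde s_t\ge0$. ∎

System (9) is solvable if the row spaces of $Q_{t-1}$ and $R_{t-1}$ contain those of $Q_t$ and $R_t$, and the rows of $[F_t\ G_t]$ are nonnegative combinations of those of $[F_{t-1}\ G_{t-1}]$. These are Assumptions 1 and 2 of [2]. The solutions chosen there give the bounds of [2, Section VIII].

## VII. Conclusions

We have obtained the lower bound of Marcucci and Tedrake by comparing two values of a constant function. Its value at the origin is the old dual cost. Its value along the realized transition, followed by a new plan, splits into the four correction terms and an underestimate of the cost of that plan. The new dual problem plays no role in the argument, and a feasible point for it can be recovered afterwards from the same function.

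## Appendix: Extensions

### A. Several Time Steps

Let $1\le k\le T$, and suppose that the system has followed (1) up to time $k$. Let $\mathcal V_k$ have the bounds of $\mathcal V_0$ for $k\le t<T$, and trivial bounds afterwards. For any feasible point of $\mathbf D_0(\mathcal V_0)$,

$$
\theta_k(\mathcal V_k)\ge\underline\theta_0(\mathcal V_0)-\sum_{t=0}^{k-1}\big(a_t+b_t-s_t+\lambda_{t+1}'e_t\big),
$$

where $a_t,b_t,s_t$ are evaluated at the realized pair $(x_t,u_t)$.

To see this, evaluate (6) with $(y_t,w_t)=(x_t,u_t)$ for $t<k$, taking the other variables from a feasible point of $\mathbf P_k(\mathcal V_k)$. The right-hand side above equals $\sum_{t=k}^Ta_t+\sum_{t=k}^{T-1}(b_t-s_t)$, which is at most the cost of that point.

### B. Time-Varying Systems

The proof of Theorem 1 never compares the data of two different stages. It therefore applies when $A,B,F,G,h,Q,R$ depend on absolute time, as in [2, Appendix A-B]. Each of them takes the index of its stage in (1), (2), and (4)–(6), and the index $0$ in $\pi_1,\pi_2,\pi_3$.
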